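# A Newton Method for Arbitrary Convex Functions and its Complexity under Almost Every Linear Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a Newton-type method that uses only values and subgradients, and we bound its complexity for an arbitrary convex $f:\mathbf R^n\to\mathbf R$. For almost every $v$ such that $f-\langle v,\cdot\rangle$ has a nonempty bounded optimal set, and all small $\epsilon$, it finds an $\epsilon$-minimizer in $O\big(L/\ln(2+L/(1+D))\big)$ oracle calls. Here $L=\ln(1/\epsilon)$, and $D\ge0$ is the logarithm of the factor by which the volume of the set of $\epsilon$-minimizers falls short of $\epsilon^{(n+p)/2}$, where $p$ is the dimension of the subdifferential at the solution. The constant depends only on $n$ and on the inner and outer radii of that subdifferential. Convergence is therefore superlinear whenever $D=o(L)$, with no smoothness assumption even near the solution. For $p<n$ we prove matching lower bounds for all methods, with orders ranging from $L/\ln L$ to $L$.

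## 1. Introduction.

R. Polyak [17] set out to make the Newton method applicable to any convex function. His method combines regularized Newton steps with subgradient steps and needs no smoothness away from the solution. Its fast rate still requires a positive definite Lipschitz Hessian near the solution. Later work on gradient regularization [5], [15] improved the global bounds for smooth functions. We ask what remains of the fast rate when the local assumptions are removed as well.

Under convexity alone, cutting plane methods find an $\epsilon$-minimizer in $O(n\ln(1/\epsilon))$ oracle calls, which is optimal in the worst case [16].

The known superlinear results rely on additional structure. The nonsmooth Newton method [18] needs semismoothness. The method of [1] needs sharp growth and the optimal value. The $\mathcal{VU}$-algorithm [14] needs a smooth track through the solution, and its rate counts serious steps only. The bundle Newton method [13] is analyzed for finite maxima of smooth functions. The method of [8] uses higher derivatives, and its rate in oracle calls requires a bound on the inner loop. For a broad class with a smooth active manifold, the first-order method [4] converges nearly linearly.

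We assume no such structure. Instead we discard a null set of linear perturbations, as in [7] and in the spirit of smoothed analysis [19], [3]. Let $f_v=f-\langle v,\cdot\rangle$ have the minimizer $x^*$. Put $p=\dim\partial f(x^*)$ and

$$S_\epsilon=\{x: f_v(x)\le f_v(x^*)+\epsilon\},\qquad L=\ln\frac1\epsilon,\qquad D=\max\Big\{0,\ \ln\frac{\epsilon^{(n+p)/2}}{\operatorname{vol}S_\epsilon}\Big\}. \tag{1}$$

The exponent $(n+p)/2$ corresponds to linear growth in $p$ directions and quadratic growth in the others. Let $N(\epsilon)$ be the number of calls to a value-and-subgradient oracle made until a point of $S_\epsilon$ is queried. We construct one deterministic method, with no input parameters, such that

$$N(\epsilon)\le \frac{C\,L}{\ln\big(2+L/(1+D)\big)}. \tag{2}$$

The bound holds for every convex $f$, almost every $v$ for which the optimal set is nonempty and bounded, and all small $\epsilon$. The constant $C$ depends only on $n$ and on the radii in (3) below. For such $v$ there are three consequences.

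1. If $D=o(L)$, the convergence is R-superlinear, with every oracle call counted.
2. If $D=O(L^\alpha)$ for some $\alpha<1$, the error after $k$ calls is eventually at most $k^{-ck}$. This covers finite maxima of convex functions with Lipschitz gradients. It also covers some functions whose second derivative is infinite at almost every perturbed minimizer.
3. If $\nabla f$ is locally Hölder with exponent $\gamma<1$, then $O\big(L/\ln\frac2{1-\gamma}\big)$ calls suffice, with a constant depending only on $n$.

We also show that the dependence on $D$ and on $\gamma$ is optimal, and that the exceptional set of perturbations is unavoidable. To our knowledge, no earlier bound improves on linear convergence in this generality.

The proof rests on a structure theorem. At most accuracy levels a convex function is close to a cone along $p$ variables, and its minimum over these variables is close to a quadratic in the others. The number of exceptional levels is controlled by $D$. The quadratics may change from level to level and need not converge.

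Several ingredients come from elsewhere. The splitting of variables is that of $\mathcal{VU}$-theory [12]. Counting bad scales is the idea behind Dorronsoro's theorem [6] and local entropy averages [10]. Our supermartingale is a matrix version of Kakutani's square root argument [11], applied to partitions adapted to the Hessian, as in anisotropic approximation [2]. The safeguard of the method is a form of shallow cut rounding [9].

Section 2 proves the structure theorem. Section 3 analyzes one Newton step, and Section 4 gives the global method and proves (2). Section 5 contains the lower bounds.

## 2. Regular levels of a convex function.

Let $f:\mathbf R^n\to\mathbf R$ be convex, let $f^*$ be its conjugate, and let $B$ denote the Euclidean unit ball. The optimal set of $f_v$ is nonempty and bounded exactly when $v\in\Omega=\operatorname{int}\operatorname{dom}f^*$. For such $v$ put $F=f_v-\min f_v$.

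We call $v$ *nondegenerate* if $F$ has a unique minimizer $x^*$ and $0\in\operatorname{ri}\partial F(x^*)$. By [7, Corollary 3.5], almost every $v\in\Omega$ is nondegenerate. For such $v$ let $V=\operatorname{span}\partial F(x^*)$, $p=\dim V$ and $d=n-p$. Let $\kappa\ge1$ be the smallest number with

$$\kappa^{-1}(B\cap V)\subset\partial F(x^*)\subset\kappa B. \tag{3}$$

In particular, $\kappa=1$ when $p=0$. The function $F$ is $2\kappa$-Lipschitz near $x^*$. Also $F(x)\ge\|P_V(x-x^*)\|/\kappa$ everywhere, where $P_V$ is the orthogonal projection onto $V$.

Take a largest $p\times p$ minor of an orthonormal basis of $V$. By the Cauchy–Binet formula, it gives a splitting of the coordinates $x=(s,z)\in\mathbf R^d\times\mathbf R^p$ with $\|P_V(0,z)\|\ge2^{-n/2}\|z\|$. Then $x^*+V^\perp$ is the graph of an affine map $\bar z(s)$. Write $x^*=(s^*,z^*)$, and put $\phi(s)=\min_zF(s,z)$ and $\mu=2^{-n/2}/\kappa$. We have

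$$\mu\|z-\bar z(s)\|\le F(s,z)\le(1+2\kappa/\mu)\phi(s)+2\kappa\|z-\bar z(s)\|. \tag{4}$$

The left inequality holds everywhere. The right one holds near $x^*$, because a minimizer of $F(s,\cdot)$ lies within $\phi(s)/\mu$ of $\bar z(s)$.

A *cut* at $x$ is an affine function $F(x)+\langle g,\cdot-x\rangle$ with $g\in\partial F(x)$.

**Definition.** A level $\Delta>0$ is *$(\eta,R)$-regular* if there is an invertible $d\times d$ matrix $Q$ such that, for every $s=s^*+Q\sigma$ with $\|\sigma\|\le R$, the following hold.

1°. $|\phi(s)-\Delta\|\sigma\|^2|\le\eta\Delta$.

2°. There is $z_s$ such that every cut at a point $(s,z)$ with $\|z-\bar z(s)\|\le R\Delta$ has value at least $F(s,z_s)-\eta\Delta$ at $(s,z_s)$.

Let $J$ be the least integer with $2\cdot4^{-J}\le\epsilon$. Put $D'=D+\ln L$ and $q=28(n+3)$.

**Theorem 1.** *For almost every $v\in\Omega$ and every $R\ge2$ there are $C$ and $m_0$, depending only on $n,\kappa,R$, with the following property. For all small $\epsilon$ and all integers $m_0\le m\le\log_2L$, at most*

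$$C\big(2^{-m/2}L+2^{qm}D'\big) \tag{5}$$

*of the levels $4^{-j}$, $0\le j<J$, fail to be $(2^{-m},R)$-regular.*

[Proof]: Put $\theta=2^{-m}$. Positive constants $C,c$ depend only on $n,\kappa,R$, and in parts 1 and 2 only on $n$. The meaning of "small $\epsilon$" and "large $j$" may depend on $f,v,R$, but not on $m$.

**1. Adapted partitions.** Fix a splitting of the coordinates, write $v=(u,w)$ accordingly, and fix an integer $R_1\ge1$. When $f_{v'}$ has a unique minimizer $x'$, put

$$e_j(v')=4^j\int_{\|\zeta\|\le R_1}\big[f(x'+2\cdot4^{-j}\zeta)-2f(x'+4^{-j}\zeta)+f(x')\big]\,d\zeta\ \ge0 .$$

Here $\zeta$ ranges over the $z$-subspace, and $e_j=0$ if $p=0$. The bracket, multiplied by $4^j$, is twice the increment of the nondecreasing function $t\mapsto(f(x'+t\zeta)-f(x'))/t$ over $[4^{-j},2\cdot4^{-j}]$. Hence $\sum_{j\ge0}e_j(v')$ is bounded on compact subsets of $\Omega$.

Assume $d\ge1$. The case $d=0$ is treated at the end of part 3. Fix $w$ and a half-open rational cube $E_0\subset\mathbf R^d$ with $\overline{E_0}\times\{w\}\subset\Omega$. Let $h(u)=f^*(u,w)$. Its distributional Hessian $\nu$ is a positive semidefinite matrix measure, finite on $E_0$.

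A *cell* is a set $E=u_E+A[0,1)^d$ with $A$ invertible. We attach to it the quantities

$$r=|\det A|^{1/d},\qquad M=r^{-d-2}A^T\nu(E)A,\qquad Z=\operatorname{tr}M^{1/2},\qquad t=-\log_2(rZ).$$

Each cell is divided into children by one of three rules.

- The cell is *skew* if $\lambda_{\max}(M)>16\lambda_{\min}(M)$. Let $T$ multiply a top eigenvector of $M$ by $1/2$ and a bottom eigenvector by $2$, and fix their orthogonal complement. The children are the maximal cells $u_E+2^{-k}AT(\iota+[0,1)^d)$, with $k\ge1$ and $\iota\in\mathbf Z^d$, that are contained in $E$. They are disjoint and cover the interior of $E$.
- If $E$ is not skew, divide each edge into $2^{28m}$ equal parts. The cell is *uneven* if one of the resulting subcells has $\|M'-M\|>\theta^{28}\|M\|$. These subcells are then its children.
- Otherwise the cell is *even*. Its children are obtained by dividing each edge into $2^m$ equal parts.

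Let $u$ be uniformly distributed in $E_0$, and let $E_0\supset E_1\supset\cdots$ be the cells containing it. Define $k_i\ge1$ by $r_{i+1}=2^{-k_i}r_i$. Let $\beta_i$ be the distance from $A_i^{-1}(u-u_{E_i})$ to the boundary of the unit cube. Given $E_i$, the probability that $\beta_i<\beta$ is at most $2d\beta$. For a skew cell, maximality of the children gives $2^{-k_i}\ge c\beta_i$.

Among the indices $l<i$, let $W_i$ be the sum of $k_l$ over those with $E_l$ not even. Let $O_i$ be the number of those with $E_l$ even and $\beta_l<\theta$.

For each $j\ge0$, let $i(j)$ be the first index such that

$$E_i\text{ is even},\qquad 2m\le j-t_i\le3m+1. \tag{6}$$

Let $\bar e_j$ be the mean of $e_j(\cdot,w)$ over $E_{i(j)}$. If there is no such index, put $\bar e_j=0$.

**2. Almost sure bounds.** We claim that $Z_ie^{\delta W_i}$ is a supermartingale for $\delta=c\theta^q$ with $c$ small. Primes refer to the random child of a given cell. The function $M\mapsto\operatorname{tr}M^{1/2}$ is concave and monotone.

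For an even cell, $\mathbf EM'=M$, so $\mathbf EZ'\le Z$.

For an uneven cell, $M$ is positive definite and again $\mathbf EM'=M$. We use the identity

$$2Z'=Z+\operatorname{tr}(M^{-1/2}M')-\operatorname{tr}\big[M^{-1/2}(M'^{1/2}-M^{1/2})^2\big].$$

Some child, of probability $\theta^{28d}$, has $\|M'^{1/2}-M^{1/2}\|\ge\theta^{28}\|M\|^{1/2}/3$. Hence $\mathbf EZ'\le(1-\theta^{28(d+2)}/(18d))Z$, which compensates for the factor $e^{28m\delta}$.

For a skew cell, $\mathbf EM'\preceq TMT$, so

$$\mathbf EZ'\le\operatorname{tr}(TMT)^{1/2}=Z-\tfrac12\lambda_{\max}^{1/2}+\lambda_{\min}^{1/2}\le\big(1-\tfrac1{4d}\big)Z.$$

Moreover, $\mathbf EZ'^2\le4dZ^2$, and $k_i>k$ has conditional probability at most $C2^{-k}$. The Cauchy–Schwarz inequality gives $\mathbf E[Z'(e^{\delta k_i}-1)]\le C\delta Z$. This proves the claim.

For an even cell, the event $\beta_i<\theta$ is determined by the child, up to a null set, and has probability at most $2d\theta$. Thus $e^{O_i-4d\theta i}$ is also a supermartingale. For fixed $j$ the different possible cells $E_{i(j)}$ are disjoint. Therefore $\mathbf E\sum_j\bar e_j\le\mathbf E\sum_je_j<\infty$.

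Consider the inequalities

$$Z_ie^{\delta W_i}\le\Lambda m^2,\quad e^{O_i-4d\theta i}\le\Lambda m^2,\quad \sum_j\bar e_j\le\Lambda m^2,\quad \beta_i^{-1}\le\Lambda m^2(i+1)^2 . \tag{7}$$

By the maximal inequality, Markov's inequality and a union bound, the probability that one of them fails for some $i$ is $O(\Lambda^{-1}m^{-2})$, uniformly in $m$. So for almost every $u$ there is a finite $\Lambda$ such that (7) holds for all $m$ and $i$.

With a Borel choice of eigenvectors, the construction is jointly measurable in $(u,w)$, and Fubini's theorem applies. There are countably many choices of the splitting, $E_0$ and $R_1$. From now on $v$ is nondegenerate and lies outside all the resulting null sets. We use the splitting of (4), a rational cube $E_0\ni u$ as above, and $R_1=\lceil R+(R+2)^2/\mu\rceil$.

By the definitions of $h$ and $\phi$,

$$h(u+y)-h(u)-\langle s^*,y\rangle=\sup_s\{\langle y,s-s^*\rangle-\phi(s)\}. \tag{8}$$

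All $Z_i$ are positive. Otherwise $h$ would be affine near $u$, and (8) would give $\phi$ at least linear growth at $s^*$. This is impossible, since $\phi(s)\le F(s,\bar z(s))=o(\|s-s^*\|)$.

**3. Even cells produce regular levels.** We show that, for $m\ge m_0$ and large $j$, the level $\Delta=4^{-j}$ is $(\theta,R)$-regular provided that

$$i=i(j)\text{ exists},\qquad\beta_i\ge\theta,\qquad\bar e_j\le\theta^{7n}. \tag{9}$$

Drop the index $i$ and put $\tilde h(y)=h(u_E+Ay)/(rZ)^2$. The matrix $G=M/Z^2$ has eigenvalues in $[1/(16d^2),1]$. On each grid subcube of side $\theta^{28}$, the mean of the Hessian measure of $\tilde h$ is within $\theta^{28}$ of $G$.

Let $\hat h$ be the convolution of $\tilde h$ with a fixed smooth symmetric probability kernel, scaled to radius $\theta^{14}$. Replace the kernel by a constant on each subcube. This shows that $\|\nabla^2\hat h-G\|\le C\theta^{14}$ at points of the unit cube farther than $\theta^{14}$ from its boundary.

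Jensen's inequality gives $\tilde h\le\hat h$. Convexity then gives $2\tilde h(y+e)\le\tilde h(y)+\hat h(y+2e)$. Averaging over $e$ with the kernel yields $\hat h(y)\le\tilde h(y)+C\theta^{28}$ at distance more than $3\theta^{14}$ from the boundary. On that region, $\tilde h$ is therefore within $C\theta^{14}$ of a quadratic with Hessian $G$.

By (6), $\lambda=2^{t-j}$ lies in $[\theta^3/2,\theta^2]$. Define $Q$ by $\Delta Q^{-T}=\lambda A(2G)^{-1/2}$, and let $\varphi(\sigma)=\phi(s^*+Q\sigma)/\Delta$. The conjugate $\varphi^*(\pi)$ is the left side of (8) at $y=\Delta Q^{-T}\pi$, divided by $\Delta$. Since $\beta\ge\theta$, on $\|\pi\|\le2R+6$ it is within $C\theta^8$ of $\|\pi\|^2/4$ plus an affine function.

Now $\varphi^*\ge\varphi^*(0)=0$. Testing at $0$ and at distance $\theta^4$ from $0$ shows that the coefficients of this affine function are $O(\theta^4)$. Thus

$$|\varphi^*(\pi)-\|\pi\|^2/4|\le C\theta^4,\qquad\|\pi\|\le2R+6. \tag{10}$$

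For $\|\sigma\|\le R+2$, it follows that the concave function $\langle\pi,\sigma\rangle-\varphi^*(\pi)$ attains its maximum in $\|\pi-2\sigma\|\le2$. Hence $|\varphi(\sigma)-\|\sigma\|^2|\le C\theta^4$ for these $\sigma$, which gives 1°.

Property 2° is trivial for $p=0$, so let $p\ge1$. Put

$$\Phi(\sigma,\zeta)=F(s,\bar z(s)+\Delta\zeta)/\Delta,\qquad s=s^*+Q\sigma .$$

For large $j$, (4) shows that $0\le\Phi\le C$ on $\|\sigma\|\le R+2$, $\|\zeta\|\le4R_1$. Being convex, $\Phi$ is $C$-Lipschitz on $\|\sigma\|\le R+1$, $\|\zeta\|\le3R_1$.

Fix $\|\sigma\|\le R$. The points $u'=u+\Delta Q^{-T}\pi$ with $\|\pi-2\sigma\|\le\theta^2$ occupy a fraction at least $c\theta^{5d}$ of $E$. By (9), one of them gives a perturbation $v'=(u',w)$ with a unique minimizer and

$$e_j(v')\le C\theta^{7n-5d}\le C\theta^{2(p+1)}.$$

Let $(\sigma',\zeta')$ be the coordinates of that minimizer. Then $\sigma'\in\partial\varphi^*(\pi)$. Difference quotients of step $\theta^2$ in (10) give $\|\sigma'-\pi/2\|\le C\theta^2$, so $\|\sigma'-\sigma\|\le C\theta^2$. Since $w$ is unchanged, $\zeta'$ minimizes $\Phi(\sigma',\cdot)$. By (4), $\|\zeta'\|\le(R+2)^2/\mu$.

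The second difference

$$\Phi(\sigma',\zeta'+2\zeta)-2\Phi(\sigma',\zeta'+\zeta)+\Phi(\sigma',\zeta')$$

is nonnegative and $C$-Lipschitz on $\|\zeta\|\le R_1$, and its integral is $e_j(v')$. It is therefore at most $Ce_j(v')^{1/(p+1)}\le C\theta^2$. The bound $C\theta^2$ persists when $\sigma'$ is replaced by $\sigma$. A cut of $\Phi$ at $(\sigma,\zeta'+\zeta)$ lies below $\Phi$ at $(\sigma,\zeta'+2\zeta)$. Hence its value at $(\sigma,\zeta')$ is at least

$$2\Phi(\sigma,\zeta'+\zeta)-\Phi(\sigma,\zeta'+2\zeta)\ge\Phi(\sigma,\zeta')-C\theta^2 .$$

By the choice of $R_1$, this proves 2° with $z_s=\bar z(s)+\Delta\zeta'$.

If $d=0$, property 1° is trivial. The last argument, with $v'=v$, proves 2° for every large $j$ with $e_j(v)\le\theta^{7n}$. Since $\sum_je_j(v)<\infty$, the theorem follows in this case.

**4. The volume of the level set.** Put $\rho_i=-\log_2r_i$, and let $I$ be the first index with $t_I\ge J$. We have $\rho_i\ge\rho_0+i$ and $Z_i\le\Lambda m^2$, so $1\le I\le CL$ for small $\epsilon$. By (7), $\ln(1/\beta_i)$ and $k_i$ are at most $C\ln L$ for $i\le I$.

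On the cell $E_I$ consider the convex function

$$\psi(y)=4^{t_I}\big[h(u+A_Iy)-h(u)-\langle s^*,A_Iy\rangle\big]\ge\psi(0)=0 .$$

Its Laplacian has mass at most $\operatorname{tr}M_I/Z_I^2\le1$ in the ball $\|y\|<\beta_I$. Its spherical mean $\bar\psi(a)$ is convex and nondecreasing in the radius $a$. The divergence theorem gives $\bar\psi(a)\le a\bar\psi'(a)\le Ca^{2-d}$ for almost every $a<\beta_I$.

By the sub-mean value inequality, $\psi\le C\beta_I^{2-d}$ on $\|y\|\le\beta_I/2$. By convexity, $\psi\le1$ on $\|y\|\le c\beta_I^d$. Since $4^{-t_I}\le\epsilon$, (8) shows that $\phi(s)\le\epsilon$ implies $\|A_I^T(s-s^*)\|\le C\epsilon\beta_I^{-d}$. Together with (1) and (4), this gives

$$e^{-D}\epsilon^{p+d/2}\le\operatorname{vol}S_\epsilon\le C\epsilon^p\big(\epsilon\beta_I^{-d}/r_I\big)^d .$$

Taking logarithms, we obtain

$$\rho_I\ge J-CD'. \tag{11}$$

Consequently $-\log_2Z_{I-1}=t_{I-1}-\rho_{I-1}<J-\rho_I+k_{I-1}\le CD'$. The first inequality in (7) now yields

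$$W_I\le W_{I-1}+k_{I-1}\le C\theta^{-q}D'. \tag{12}$$

**5. Counting the levels.** For an even cell, $(1-16\theta^{28})M\preceq M'\preceq(1+16\theta^{28})M$. Hence $|t_{i+1}-t_i-m|\le\theta$. For the other cells, $\nu(E_{i+1})\preceq\nu(E_i)$ gives $Z_{i+1}\le2^{dk_i/2}Z_i$. Hence $t_{i+1}-t_i\ge-dk_i$.

For $i<I$ put $\tau_i=\min\{t_{i+1},J\}-t_i$. These numbers sum to $J-t_0$. The even cells contribute at least $(1-\theta)(\rho_I-\rho_0-W_I)-m$ to the sum. For the other cells, $\max\{\tau_i,0\}\le\tau_i+dk_i$. By (11) and (12),

$$\sum_{i<I,\ E_i\text{ not even}}\big(1+\max\{\tau_i,0\}\big)\le\theta J+CD'+(d+2)W_I\le C(\theta L+\theta^{-q}D'). \tag{13}$$

Let $t_0+2m\le j<J$. Then $t_i\le j-2m<t_i+\tau_i$ for some $i<I$. The number of $j$ for which this $E_i$ is not even is bounded by (13). For all other $j$, (6) holds, so $i(j)<I$.

By (7), the second condition in (9) fails for at most $(m+2)O_I\le Cm(\theta L+\ln L)$ of these $j$. The third fails for at most $\Lambda m^2\theta^{-7n}$ of them. For small $\epsilon$, the initial levels that we have omitted number at most $C\ln L$. Adding these counts proves (5). □

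## 3. Local Newton step.

At a query point the oracle returns the value of $f_v$ and an arbitrary subgradient. Our procedures are unaffected by adding a constant to $f_v$, so we describe them for $F$.

Let $\ell\le F$ be the maximum of all cuts collected so far, and assume that $\ell$ is coercive. We measure its quality at level $\Delta$ by

$$X(\ell,\Delta)=\ln\int e^{-\ell/\Delta}dx-\ln\int e^{-F/\Delta}dx\ \ge0 .$$

New cuts can only decrease $X$. A *$\Delta$-frame* is a pair $(\bar x,A)$, with $A$ an invertible $n\times n$ matrix, such that

$$\bar x+\tfrac1{2\sqrt n}AB\subset S_{2\Delta},\qquad S_\Delta\subset\bar x+5nAB. \tag{14}$$

Suppose that we are given a $\Delta$-frame, a splitting $x=(s,z)$, and integers $b\ge K\ge1$. Put $\tau=2^{-b}$ and $\mathcal G_k=\{\zeta\in K^{-1}\mathbf Z^k:\|\zeta\|\le K\}$, with $\mathcal G_0=\{0\}$. Let $A_s$ consist of the $s$-rows of $A$, and let $\Sigma=(A_sA_s^T)^{1/2}$. For $\xi\in\mathbf R^d$ define

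$$x(\xi)=(s(\xi),z(\xi))=\bar x+AA_s^T\Sigma^{-1}\xi .$$

Then $s(\xi)=\bar x_s+\Sigma\xi$ and $x(\xi)\in\bar x+\|\xi\|AB$.

To *probe* $\xi$ means to query the points $x(\xi)+(0,\Delta\zeta)$, $\zeta\in\mathcal G_p$, and then to minimize $\ell$ on the slice $s=s(\xi)$. The probe returns a minimizer $y(\xi)\in\mathbf R^n$ and the value $\lambda(\xi)=\ell(y(\xi))/\Delta$.

**Newton step**

step 1: Probe $0$, $\pm e_i$ and $e_i+e_k$ for $1\le i,k\le d$, where the $e_i$ are the coordinate vectors. Set

$$g_i=\tfrac12\big(\lambda(e_i)-\lambda(-e_i)\big),\qquad H_{ik}=\lambda(e_i+e_k)-\lambda(e_i)-\lambda(e_k)+\lambda(0).$$

step 2: Set $\hat\xi=-H^{-1}g$ if $H$ is positive definite, and $\hat\xi=0$ otherwise.

step 3: For each $\omega\in\mathcal G_d$, probe $\hat\xi+\tau\omega$. Then query $y(\hat\xi+\tau\omega)+(0,\tau^2\Delta\zeta)$ for all $\zeta\in\mathcal G_p$.

The number of queries is bounded in terms of $n$ and $K$, independently of $b$.

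**Theorem 2.** *Let $v$ be nondegenerate. There are $C_0$ and $K_0$, depending only on $n$ and $\kappa$, such that the following holds for each $K\ge K_0$, all small $\Delta$, and all $b\ge K$. If $\Delta$ is $(4^{-b},2K)$-regular, then after the Newton step from a $\Delta$-frame, with the splitting of (4), we have $X(\ell,4^{-b}\Delta)\le C_0$.*

[Proof]: Constants $C$ now depend only on $n$ and $\kappa$, and $K$ is large compared with them. Put $\eta=\tau^2\le4^{-K}$. For small $\Delta$, all the points at which we use the Lipschitz bound or the right side of (4) are close enough to $x^*$.

Let $\sigma(\xi)=Q^{-1}(s(\xi)-s^*)$. By 1° and convexity, $\phi\le\Delta$ on $\|\sigma\|\le1/2$, and $\phi\le2\Delta$ implies $\|\sigma\|\le2$. Projecting (14) onto the $s$-coordinates gives

$$\|\sigma(0)\|\le2,\qquad\|Q^{-1}\Sigma\|\le4\sqrt n,\qquad\|\Sigma^{-1}Q\|\le10n. \tag{15}$$

It also shows that the zero $\xi^*$ of $\sigma(\cdot)$ satisfies $\|\xi^*\|\le5n$.

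We first analyze a probe with $\|\xi\|\le6n$, and write $s=s(\xi)$. By (4) and (14), the affine map $z(\xi)-\bar z(s(\xi))$ has norm at most $2\Delta/\mu$ on $\|\xi\|\le1/(2\sqrt n)$. Its norm is thus at most $C\Delta$ on $\|\xi\|\le6n$. By 1° and (4), $F(x(\xi))\le C\Delta$. Also, 2° applies to every point of the probe.

Given a unit vector $e\in\mathbf R^p$, choose $\zeta\in\mathcal G_p$ with $\|\zeta-Ke\|\le1$. Let $g_z$ be the $z$-part of the subgradient returned at $x(\xi)+(0,\Delta\zeta)$. Then

$$\langle g_z,\zeta\rangle\ge\big[F(x(\xi)+(0,\Delta\zeta))-F(x(\xi))\big]/\Delta\ge\mu K-C .$$

Since $\|g_z\|\le2\kappa$, we get $\langle g_z,e\rangle\ge\mu/2$. Combining this with 2°, we find that after the probe

$$F(s,z)\ge\ell(s,z)\ge F(s,z_s)-\eta\Delta+\tfrac\mu2\|z-z_s\|\qquad\text{for all }z.$$

It follows that $\phi(s)-\eta\Delta\le\min_z\ell(s,z)\le\phi(s)$ and $F(s,z_s)\le\phi(s)+\eta\Delta$. It also follows that $y(\xi)$ is within $2\eta\Delta/\mu$ of $(s,z_s)$. Therefore

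$$|\lambda(\xi)-\|\sigma(\xi)\|^2|\le2\eta,\qquad F(y(\xi))\le\phi(s(\xi))+C\eta\Delta. \tag{16}$$

For $p=0$ the probe evaluates $F$, and (16) is immediate.

The differences in step 1 are exact for quadratics. By (15) and (16), $H$ is positive definite and $\|\hat\xi-\xi^*\|\le C\eta$. As $\tau K\le1/2$, all probes in step 3 have $\|\xi\|\le6n$.

Put $\Delta'=\tau^2\Delta$ and use the affine coordinates $(a,a')$ given by $s=s^*+\tau Qa$ and $z=\bar z(s)+\Delta'a'$. Let $\mathcal B=\{\|a\|\le2,\ \|a'\|\le3/\mu\}$. By 1° and (4), the function $\Phi=F/\Delta'$ satisfies

$$\max\{\|a\|^2-1,\ \mu\|a'\|\}\le\Phi\le C\qquad\text{on }3\mathcal B.$$

So $\Phi$ is $C$-Lipschitz on $2\mathcal B$, and $\Phi\ge3$ on the boundary of $\mathcal B$.

Every point of $\mathcal B$ is within $C/K$ of a point queried in step 3. Indeed, the slice indexed by $\omega$ has $a=\sigma(\hat\xi)/\tau+Q^{-1}\Sigma\omega$, so by (15) some $\omega$ matches the first coordinate to within $C/K$. For that $\omega$, (16) and (4) show that $y(\hat\xi+\tau\omega)$ has $\|a'\|\le C$. Some $\zeta\in\mathcal G_p$ then matches the second coordinate.

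Consequently $\ell/\Delta'\ge\Phi-1$ on $\mathcal B$. Thus $\ell/\Delta'$ is at least $-1$ on $\mathcal B$, at least $2$ on its boundary, and at most $0$ at the origin. By convexity it is at least $2t$ on the boundary of $t\mathcal B$ for $t\ge1$. In the coordinates $(a,a')$ we obtain $\int e^{-\ell/\Delta'}\le C$ and $\int e^{-\Phi}\ge1/C$. The Jacobian cancels in $X$, and the theorem follows. □

## 4. Global Newton method.

The method does not know which levels are regular. It therefore needs a test for the success of a Newton step, and a way to proceed after a failure. One procedure provides both.

A *round at level $\Delta$* computes $\underline\ell=\min\ell$ and the polytope $P=\{\ell\le\underline\ell+\Delta\}$. It takes the John ellipsoid of $P$, which satisfies

$$\bar x+AB\subset P\subset\bar x+nAB,$$

and queries the $2n$ points $\bar x\pm Ae_i/2$. The round *passes* if all the values are at most $\underline\ell+2\Delta$.

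**Lemma 1.** *Let $v\in\Omega$ and let $\ell$ be coercive. There is $C_n$, depending only on $n$, with the following properties.*

1. *Among $1+C_nX(\ell,\Delta)$ consecutive rounds at level $\Delta$, at least one passes.*
2. *A passing round queries a point of $S_{2\Delta}$ and produces a $\Delta$-frame $(\bar x,A)$. From then on $X(\ell,\Delta/4)\le C_n$.*

[Proof]: For $t\ge1$, convexity gives $\operatorname{vol}\{\ell\le\underline\ell+t\Delta\}\le t^n\operatorname{vol}P$. Hence

$$\int e^{-(\ell-\underline\ell)/\Delta}dx\le(1+n!)\operatorname{vol}P. \tag{17}$$

1. Suppose that the round fails at the point $y$. The new cut exceeds $\underline\ell+2\Delta$ on half of the ellipsoid $y+AB/2\subset P$, where the old model was at most $\underline\ell+\Delta$. This half has volume at least $\frac12(2n)^{-n}\operatorname{vol}P$. By (17), $X$ decreases by at least a positive constant depending only on $n$. Since $X\ge0$, the claim follows.

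2. In a passing round, $F\le\underline\ell+2\Delta\le2\Delta$ on the convex hull of the test points. This hull contains $\bar x+AB/(2\sqrt n)$. Also $\underline\ell\ge-2\Delta$. If $x_0$ minimizes $\ell$, then
$$S_\Delta\subset\{\ell\le\underline\ell+3\Delta\}\subset x_0+3(P-x_0)\subset\bar x+5nAB .$$
This proves (14). Finally, $\int e^{-4(F-\underline\ell)/\Delta}dx\ge e^{-8}(2n^{3/2})^{-n}\operatorname{vol}P$, while the same integral for $\ell$ is bounded by (17). □

**Global Newton Method with parameter $K$**

Initialization: Given any $x^0\in\mathbf R^n$, query the grids $x^0+(2^{-i}\mathbf Z^n\cap2^iB)$, $i=0,1,\dots$, until $\ell$ is coercive. Run rounds at level $1$ until one passes, and keep its frame. Set $j:=0$ and $b:=K$.

step 1: For each of the $2^n$ splittings of the coordinates, perform the Newton step with $\Delta=4^{-j}$ and the current frame.

step 2: Run at most $K$ rounds at level $4^{-j-b}$. If one passes, keep its frame, set $(j,b):=(j+b,2b)$, and go to step 1.

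step 3: Run rounds at level $4^{-j-1}$ until one passes. Keep its frame, set $(j,b):=(j+1,\max\{K,b/2\})$, and go to step 1.

The initialization is finite. Indeed, $F\ge3$ on a large sphere around a minimizer, and eventually $\ell\ge F-1$ there, which makes $\ell$ coercive.

To remove the parameter, we interleave independent copies with $K=1,2,\dots$, giving copy $K$ one of every $2^K$ oracle calls. We call the result the global Newton method.

**Theorem 3.** *Let $f:\mathbf R^n\to\mathbf R$ be convex, and apply the global Newton method to $f_v$ from any starting point.*

1. *For every $v\in\Omega$ and all small $\epsilon$, $N(\epsilon)\le CL$, where $C$ depends only on $n$.*
2. *For almost every $v\in\Omega$ and all small $\epsilon$,*
$$N(\epsilon)\le\frac{CL}{\ln\big(2+L/(1+D)\big)},$$
*where $C$ depends only on $n$ and $\kappa$.*

[Proof]: Call one passage through the steps a *stage*. It is a success if it ends in step 2, and a failure otherwise. By Lemma 1, the cost of a stage is bounded in terms of $n$ and $K$, and a point of $S_\epsilon$ has been found once $j\ge J$. Every stage increases $j$. The copy $K=1$ therefore proves the first claim.

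For the second claim, take the least integer $K\ge\max\{K_0,1+C_nC_0\}$, and put $R=2K$. By Theorem 2 and Lemma 1, there is $j_0$ such that a stage with $j\ge j_0$ succeeds whenever $4^{-j}$ is $(4^{-b},R)$-regular.

Fix $\bar b\in\{K,2K,4K,\dots\}$. Let $Y$ be the number of $j<J$ such that $j<j_0$ or $4^{-j}$ is not $(4^{-\bar b},R)$-regular. We count the stages that begin with $j<J$.

- There are at most $Y$ failures with $b\le\bar b$.
- There are at most $J/\bar b+1$ successes with $b\ge\bar b$.
- A success with $b<\bar b$ doubles $\min\{b,\bar b\}$, and only a failure with $b\le\bar b$ can halve it. So there are at most $Y+\log_2\bar b$ such successes.
- A failure with $b>\bar b$ halves $b$. So there are no more of these than there are successes.

The number of stages is thus at most

$$2J/\bar b+3Y+2\log_2\bar b+2. \tag{18}$$

Put $\Xi=L/D'$. If $\Xi$ is below a large constant depending on $n$ and $\kappa$, the first claim gives $N(\epsilon)\le CL/\ln(2+\Xi)$.

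Otherwise choose the largest $\bar b$ with $2(q+1)\bar b\le\log_2\Xi$, and apply Theorem 1 with $m=2\bar b$. Since $2^{qm}D'\le2^{-m}L$, we get $Y\le j_0+C2^{-\bar b}L$. Also $\bar b\ge\log_2\Xi/(4(q+1))$. For small $\epsilon$, (18) again gives $N(\epsilon)\le CL/\ln(2+\Xi)$.

Finally, $\Xi\ge L/(2D)$ if $D\ge\ln L$, and $\Xi\ge L/(2\ln L)$ otherwise. In both cases $\ln(2+L/(1+D))\le C\ln(2+\Xi)$. □

**Corollary 1.** *Let $v$ be as in the second part of Theorem 3, and let $0<\gamma\le1$. Suppose that $F(x^*+e)=O(\|e\|^{1+\gamma})$ as $e\to0$ in $V^\perp$. Then, for small $\epsilon$,*

$$N(\epsilon)\le\frac{CL}{\ln\frac2{1-\gamma}}\quad\text{if }\gamma<1,\qquad N(\epsilon)\le\frac{CL}{\ln L}\quad\text{if }\gamma=1 ,$$

*where $C$ depends only on $n$ and $\kappa$.*

[Proof]: The set $S_\epsilon-x^*$ contains the sum of a ball in $V$ with radius of order $\epsilon$ and a ball in $V^\perp$ with radius of order $\epsilon^{1/(1+\gamma)}$. Hence $D\le d(1-\gamma)L/2+O(1)$, and Theorem 3 applies. □

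**Example 1.** Let $f(x)=\lambda_{\max}(G(x))$ be convex, where $G$ is a symmetric matrix function with locally Lipschitz derivative. Diagonal $G$ gives finite maxima. At a fixed matrix, the increment of the largest eigenvalue equals its directional derivative up to a quadratic error, so the same holds for $f$. Since $F'(x^*;e)=0$ on $V^\perp$, Corollary 1 gives $N(\epsilon)=O(L/\ln L)$ for almost every $v\in\Omega$. Neither second derivatives nor a constraint qualification are needed.

## 5. Lower bounds.

In this section a method is any measurable rule for choosing queries. It may be randomized and may know $v$.

**Theorem 4.** *Let $1/2\ge a_0\ge a_1\ge\dots>0$. There is a random, strictly convex, continuously differentiable $f:\mathbf R\to\mathbf R$ with the following properties.*

1. *For every realization, every $v\in(0,1)$ and all small $\epsilon$, $D\le2+2\sum_{i<L}a_i$.*
2. *Let the digit $1$ have lower frequency at least $1/6$ in the base $6$ expansion of $v\in(0,1)$. For every method, with probability one and for all small $\epsilon$,*
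$$N(\epsilon)\ge\frac{cL}{\ln(1/a_{\lfloor L\rfloor})}, \tag{19}$$
*where $c>0$ is an absolute constant.*

Almost every $v$ has the required frequency. By Fubini's theorem, each method therefore obeys (19) on a single $f$ for almost every $v\in(0,1)$.

[Proof]: Write $v=\sum_{i\ge0}v_i6^{-i-1}$, and let $I_j(v)$ be the $6$-adic interval of length $6^{-j}$ containing $v$. Attach independent uniform signs $\sigma_I$ to the $6$-adic subintervals of $[0,1)$. With $(\chi_0,\dots,\chi_5)=(1,0,-1,-1,0,1)$, define

$$\rho_j(v)=\prod_{i<j}\big(1+a_i\sigma_{I_i(v)}\chi_{v_i}\big),\qquad x_j(v)=\int_0^v\rho_j,\qquad\alpha_i=a_i\rho_i(v)6^{-i-1}.$$

Then $|x_{i+1}(v)-x_i(v)|\le\alpha_i$ and $\alpha_{i+1}\le\alpha_i/4$. On each interval of level $i$, the difference $x_{i+1}-x_i$ vanishes at the endpoints and has integral zero.

Thus $x_j$ converges uniformly to a continuous, strictly increasing function $x$, and $x(I_j)$ has length $\rho_j6^{-j}\in[12^{-j},4^{-j}]$. Extend $x$ by the identity outside $[0,1]$. Let $f$ be the conjugate of $h(v)=\int_0^vx$. Then $f'=x^{-1}$, and $x(v)$ minimizes $f_v$.

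**1.** An interval of length $\delta\le1$ contains a $6$-adic interval of length $6^{-j}\ge\delta/12$. For this $j$,

$$|x(v\pm\delta)-x(v)|\ge\frac\delta{12}\prod_{i<j}(1-a_i). \tag{20}$$

Take $\delta=\sqrt\epsilon$, so that $j\le L$. Within distance $\frac{\sqrt\epsilon}{12}\prod_{i<L}(1-a_i)$ of $x(v)$ we have $|F'|\le\sqrt\epsilon$, and hence $F\le\epsilon$. This proves the first claim.

**2.** Fix $v$. Let $\mathcal F_j$ be generated by the random seed of the method and the signs of all intervals not contained in $I_j=I_j(v)$. By the vanishing properties above, $\mathcal F_j$ determines $x(I_j)$ and determines $f$ outside $x(I_j)$. It also determines $x_j(v)$. The sign $\sigma_j=\sigma_{I_j}$ is independent of $\mathcal F_j$.

If $v_i=1$, then $x_{i+1}(v)-x_i(v)=\sigma_i\alpha_i$. The later increments total at most $\alpha_i/3$, so

$$\sigma_i\big(x(v)-x_i(v)\big)\ge2\alpha_i/3. \tag{21}$$

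Let $b(i)$ be the least integer with $4^{-b(i)}<a_i/9$. We construct stopping levels $0=j_0<j_1<\cdots$ such that the $k$-th query $y_k$ is $\mathcal F_{j_{k-1}}$-measurable. Let $i_k$ be the first $i\ge j_{k-1}$ with $v_i=1$ and $\sigma_i(x_i(v)-y_k)\ge0$. Put $j_k=i_k+b(i_k)$. The length of $x(I_j)$ shrinks by a factor of at least $4$ at each level, so (21) gives

$$|y_k-x(v)|\ge\tfrac19a_{i_k}|x(I_{i_k})|>|x(I_{j_k})|\ge12^{-j_k}. \tag{22}$$

The answer at $y_k$ is therefore $\mathcal F_{j_k}$-measurable, and the construction continues.

Each level with $v_i=1$ stops the search for $i_k$ with conditional probability at least $1/2$. The numbers of such levels in the intervals $[j_{k-1},i_k]$ are thus dominated by independent geometric variables of mean $2$. Almost surely, their sum over $k\le N$ is at most $3N+\Lambda$ for all $N$, with a finite $\Lambda$.

The bound $|x(I_j)|\le4^{-j}$ implies $|x(v')-x(v)|\le5|v'-v|^{1/2}$ for $|v'-v|\le1$. Hence $F(y)\ge\min\{1,|y-x(v)|\}^3/75$. Put $J_1=\lfloor L/8\rfloor$ and $N=N(\epsilon)$. Since $3\ln12<8$, (22) forces $j_N>J_1$ for small $\epsilon$. Counting the digits equal to $1$ below level $J_1$, we get

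$$J_1/7\le3N+\Lambda+Nb(J_1).$$

As $b(J_1)=O(\ln(1/a_{\lfloor L\rfloor}))$, this proves (19). □

Adding the terms $\sum_{i=2}^{d}x_i^2+\sum_{i=d+1}^n|x_i|$ in new variables transfers the theorem to any $n$ and $p<n$, with $v\in(0,1)^n$. The bound on $D$ changes by $O(1)$.

**Example 2.** Suppose that $\sqrt{j+1}\,a_j$ is nondecreasing. Then $1+D\le5La_{\lfloor L\rfloor}$ for small $\epsilon$. The bounds (2) and (19) agree up to a constant factor, and both have the order $L/\ln(1/a_{\lfloor L\rfloor})$. These orders range from $L/\ln L$ to $L$.

For $a_j=1/(2\sqrt{j+1})$ we have $\int_0^1\rho_j^{1/2}\le\prod_{i<j}(1-a_i^2/12)\to0$, so $x'=0$ almost everywhere. Thus $f''$ is infinite at almost every perturbed minimizer, yet the global Newton method needs only $O(L/\ln L)$ calls.

**Example 3.** Let $0<\gamma<1$ and $a_j\equiv a=(1-\gamma)/2$. By (20), $f'$ is locally Hölder with exponent $\ln6/\ln(6/(1-a))\ge\gamma$. Then (19) matches the first bound of Corollary 1. In particular, no fixed Hölder exponent below one guarantees superlinear convergence, even for almost every $v$.

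For $a_j=(j+2)^{-2}$ the densities $\rho_j$ are bounded above and away from zero. So $f$ is strongly convex with Lipschitz gradient, and (19) matches the second bound of Corollary 1.

**Example 4.** Let $a_j\equiv1/2$ and $v=1/5$, whose digits all equal $1$. Then $\rho_j(v)=1$, and the two intervals of level $j+1$ adjacent to $I_{j+1}$ have density at least $1/2$. Hence $|x(v\pm\delta)-x(v)|\ge\delta/72$ for $\delta\le1$, and $D$ is bounded. Nevertheless $N(\epsilon)\ge cL$. So "almost every" cannot be replaced by "every" in the second part of Theorem 3.

## 6. Concluding remarks.

For almost every linear perturbation of a convex function, a Newton-type method converges superlinearly as soon as the level sets have volume at least $\epsilon^{(n+p)/2+o(1)}$. The examples show that, for $p<n$, no larger exponent suffices.

Our results concern the number of oracle calls in fixed dimension, with exact arithmetic, as $\epsilon\to0$. The grids and the interleaving make the constants very large, and the accuracy at which (2) takes effect depends on $f$, $v$ and the starting point. A version with constants polynomial in $n$ would be of interest.

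The bound (2) is optimal in terms of $D$, but we do not claim that it is optimal for each function. Directions in $V^\perp$ along which the growth is almost linear contribute fully to $D$. It remains open whether they can be treated like the directions in $V$.
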